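\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}
\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bQ{\mathbf Q}
\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bU{\mathbf U}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\bc{\mathbf c}\def\be{\mathbf e}\def\bg{\mathbf g}
\def\bh{\mathbf h}\def\br{\mathbf r}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
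\def\zero{\mathbf 0}\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\la{\langle}\def\ra{\rangle}\def\rmf{{\rm F}}
\def\ran{{\rm range}}\def\rank{{\rm rank}}\def\tr{{\rm tr}}
\def\wt{\widetilde}\def\wh{\widehat}\def\tO{\wt O}\def\smin{\sigma_{\min}}

\title{Multilevel row-action algorithms for regularized\\ factorized linear systems of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interlaced Kaczmarz-type algorithms minimize a strongly convex, possibly nonsmooth, function over the (least squares) solutions of $\bA\bB\bx=\bb$ while reading one row or column of a factor at a time. They depend on rank assumptions, without which they can converge to a wrong point. We remove these assumptions and thereby solve a problem left open by Du. For arbitrary $\bA$, $\bB$, and $\bb$, we give algorithms that never form $\bA\bB$, store only polylogarithmically many vectors, and converge linearly under the usual error bound. Up to logarithms, the number of row operations is the product of two scaled condition numbers, one for each factor. This is the geometric mean of the two quantities whose maximum governs the interlaced algorithms in the full-rank case. The main tool is a hierarchy of residual norms in which the product can be approximated from few rows and columns of its factors.
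\end{abstract}

\section{Introduction}

Consider the factorized linear system
\begin{equation}\label{fls}
\bA\bB\bx=\bb,\qquad \bA\in\RR^{m\times\ell},\quad \bB\in\RR^{\ell\times n},\quad \bb\in\RR^m,
\end{equation}
where the product $\bC=\bA\bB\neq\zero$ is too expensive to form. We make no assumption on the shapes or the ranks of the factors. Given a $\gamma$-strongly convex function $f:\RR^n\to\RR$, we look for the solution $\bx_\star$ of
\begin{equation}\label{mp}
\mbox{minimize } f(\bx)\quad\mbox{s.t.}\quad \bx\in\argmin_{\bw\in\RR^n}\|\bb-\bA\bB\bw\|_2 .
\end{equation}
The standard choice $f(\bx)=\frac12\|\bx\|_2^2+\lambda\|\bx\|_1$ favors sparse solutions. In general $f$ need be neither smooth nor separable.

When $\rank(\bA)=\rank(\bB)=\ell$, the problem splits into a least squares problem for $\bA\by=\bb$ and the minimization of $f$ subject to $\bB\bx=\by$. For $f=\frac12\|\cdot\|_2^2$, Ma, Needell, and Ramdas \cite{MNR} and Zhao et al.\ \cite{ZWZ} interlaced randomized Kaczmarz (RK) or Gauss--Seidel (RGS) steps for the two subproblems. Du \cite{Du} treated general $f$ by using the regularized randomized Kaczmarz (RRK) algorithm \cite{SL} for the second one. The resulting RK-RRK and RGS-RRK algorithms reduce the error by a constant factor in about
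\begin{equation}\label{durate}
\max\left\{\frac{\|\bA\|_\rmf^2}{\smin^2(\bA)},\ \frac{\|\bB\|_\rmf^2}{\gamma\nu}\right\}
\end{equation}
steps, where $\nu$ is an error bound constant. Without the rank assumptions the splitting is wrong in general \cite[section 3]{MNR}, because the correct $\by$ depends on $\bB$ and $f$. This already happens in compressed sensing with a dictionary $\bB$, where $\bA$ is a wide measurement matrix. The rank-deficient case is the open problem with which \cite{Du} ends.

Other available methods do not fill this gap. Linearized Bregman iterations \cite{LY,HMG} need only products with the factors, but each iteration is a full pass over the data and the rate depends on a spectral norm. Accelerated and extended Bregman--Kaczmarz methods \cite{TNL,SLTW,DXYY} need rows of $\bC$, and computing one such row takes a full pass over $\bB$. The coordinate method of \cite{YLY} exploits a factorization, but it is for separable, strongly convex-concave saddle point problems, and its rate depends on $mn\max_{i,j}|C_{ij}|$. The multilevel solvers of \cite{DMY,DS} are for quadratic problems with an explicit matrix.

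We show that the rank assumptions can be dropped without losing the rate (\ref{durate}). Put
\begin{equation}\label{kappa}
\kappa_A=\left(\ell+\frac{\|\bA\|_\rmf^2}{\smin^2(\bA)}\right)^{1/2},\qquad
\kappa_f=\left(\ell+\frac{\|\bB\|_\rmf^2}{\gamma\nu}\right)^{1/2}.
\end{equation}
A \emph{work unit} consists of $O(m+\ell+n)$ arithmetic operations and at most one proximal step for $f$. This is essentially the price of one RGS-RRK step. For every consistent system (\ref{fls}), our first algorithm halves the error in
$$\tO(\kappa_A\kappa_f)\ \mbox{ work units},$$
where $\tO$ hides logarithms (Theorem \ref{main}). It reads the factors by rows and columns and uses $\tO(m+\ell+n)$ additional memory. Our second algorithm handles inconsistent systems at the price of a second term of the same form (Theorem \ref{main2}). To our knowledge, these are the first bounds for (\ref{mp}) with general $f$ and arbitrary factors that are free of both spectral norms and matrix multiplication.

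The difficulty is to find cheap approximations of $\bC$. Sampling rows of $\bA$ leaves the whole of $\bB$ to be applied. If $\bB$ is approximated too, then $\bA$ amplifies the error. We avoid the amplification by measuring the residual on each level of a hierarchy in its own norm, given by $(\bI+k\bA\bA^\top/\|\bA\|_\rmf^2)^{-1}$. In this norm about $k$ rows and columns of the factors suffice. The levels are then combined by one accelerated coordinate descent, which avoids the constant factor per level that a recursion would lose.

Section 2 collects the tools. Section 3 presents the algorithms and their analysis. Section 4 gives three examples, including evidence that the product $\kappa_A\kappa_f$ is hard to improve. Section 5 concludes.

\section{Preliminaries}

\subsection{Notation}
We write $\bA_{i,:}$, $\bA^\dag$, $\|\bA\|_\rmf$, and $\smin(\bA)$ for the $i$th row, the pseudoinverse, the Frobenius norm, and the smallest nonzero singular value of $\bA$. From now on $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\bx\|_\bM^2=\bx^\top\bM\bx$. The relation $\bM\approx_\epsilon\bN$ means $(1-\epsilon)\bN\preceq\bM\preceq(1+\epsilon)\bN$.

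Let $d=m+\ell+n$. The symbol $\tO$ hides fixed powers of $\log(dK/\delta)$, where $\delta$ is a failure probability and $K$ is the parameter of Algorithms 2 and 3. Arithmetic is exact. A linear map \emph{has cost $k$} if it and its transpose can be applied in $\tO(k)$ work units, using $\tO(d)$ memory besides read-only access to $\bA$ and $\bB$. Such maps are never formed as matrices.

\subsection{Convex optimization basics}
The conjugate $f^*$ is differentiable, $\bz\in\partial f(\bx)$ holds if and only if $\bx=\nabla f^*(\bz)$, and
\begin{equation}\label{smooth}
f^*(\bz+\be)\le f^*(\bz)+\la\nabla f^*(\bz),\be\ra+\tfrac1{2\gamma}\|\be\|^2;
\end{equation}
see \cite{Beck}. For $\bz\in\partial f(\bx)$, the Bregman distance satisfies
\begin{equation}\label{breg}
D_{f,\bz}(\bx,\by)=f(\by)+f^*(\bz)-\la\bz,\by\ra\ge\tfrac\gamma2\|\bx-\by\|^2 .
\end{equation}
A \emph{proximal step} computes $\argmin_\bx\{f(\bx)+\frac\mu2\|\bx\|^2-\la\bz,\bx\ra\}$ for given $\bz$ and $\mu\ge0$. For $\mu=0$ this is $\nabla f^*(\bz)$. For $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_1$ it is the soft shrinkage of $\bz$ divided by $1+\mu$.

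\begin{definition}[error bound]
Problem (\ref{mp}) satisfies the error bound with constant $\nu>0$ if
\begin{equation}\label{eb}
D_{f,\bz}(\bx,\bx_\star)\le\tfrac1\nu\|\bA^\dag\bA\bB(\bx-\bx_\star)\|^2
\quad\mbox{for all $\bx$ and all } \bz\in\partial f(\bx)\cap\ran(\bC^\top).
\end{equation}
\end{definition}

If $\rank(\bA)=\ell$, this is the inequality of \cite[Lemma 2.7]{Du}, with the same $\nu$. For any ranks, (\ref{eb}) holds with some $\nu$ exactly when the usual error bound for the RRK algorithm holds for $\bC$, because $\bA^\dag\bA\bB$ and $\bC$ have the same null space. In particular, it holds for $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_1$ whenever $\bx_\star\ne\zero$ \cite{LY,SL}.

\begin{lemma}\label{lemdelta}
Let $\gamma=1$, $\Psi(\bz)=f(\bx_\star)+f^*(\bz)-\la\bz,\bx_\star\ra$, and $\Delta(\bz)=\sqrt{2\Psi(\bz)}$. Then
$$\|\nabla f^*(\bz)-\bx_\star\|\le\Delta(\bz),\qquad \Delta(\bz+\be)\le\Delta(\bz)+\|\be\|.$$
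\end{lemma}
\begin{proof}
The first inequality is (\ref{breg}). Together with (\ref{smooth}) it gives $\Psi(\bz+\be)\le\Psi(\bz)+\Delta(\bz)\|\be\|+\frac12\|\be\|^2$, which is the second.
\end{proof}

\subsection{Randomized Kaczmarz (RK)}
For $\bH\in\RR^{p\times q}$ let $\wh\bH=[\bH\ \ \bI]$. Then $\wh\bH^\dag\bc=(\bH^\top\bu,\bu)$ with $\bu=(\bI+\bH\bH^\top)^{-1}\bc$, and
\begin{equation}\label{ridge}
\|\wh\bH^\dag\bc\|^2=\bc^\top(\bI+\bH\bH^\top)^{-1}\bc=\min_\bw\left\{\|\bw\|^2+\|\bH\bw-\bc\|^2\right\},\qquad \|\wh\bH^\dag\bH\|\le1 .
\end{equation}
The minimum is attained at the first block of $\wh\bH^\dag\bc$.

We run the RK algorithm \cite{SV} on $\wh\bH\bv=\bc$ from $\bv=\zero$. The row indices are drawn once, with probabilities proportional to the squared row norms, and are then stored. The output is therefore a linear function $\bL\bc$ of $\bc$. We call $\bL$ an \emph{RK map for $\bH$ with accuracy $\epsilon$} if
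\begin{equation}\label{rkmap}
\|\bL\bc-\wh\bH^\dag\bc\|\le\epsilon\|\wh\bH^\dag\bc\|\quad\mbox{for all }\bc\in\RR^p .
\end{equation}

\begin{lemma}\label{lemrk}
Let $\epsilon,\delta\in(0,1)$. After $s=\lceil(p+\|\bH\|_\rmf^2)\log(p/(\epsilon^2\delta))\rceil$ steps, {\rm(\ref{rkmap})} holds with probability at least $1-\delta$. A product with $\bL$ or $\bL^\top$ reads $s$ rows of $\bH$ and takes $O(sq+p)$ operations.
\end{lemma}
\begin{proof}
Let $\bv_1,\dots,\bv_p$ be an orthonormal basis of $\ran(\wh\bH^\top)$. Since $\smin(\wh\bH)\ge1$, the standard RK estimate \cite{SV,ZF} gives
$$\EE\sum_{i=1}^p\|\bL\wh\bH\bv_i-\bv_i\|^2\le p\,(1-\|\wh\bH\|_\rmf^{-2})^s\le\epsilon^2\delta .$$
Markov's inequality yields (\ref{rkmap}). To compute $\bL^\top\bv$, start from $\bc=\zero$ and go through the indices in reverse order. For index $i$, set $\xi=\wh\bH_{i,:}\bv/\|\wh\bH_{i,:}\|^2$, add $\xi$ to $c_i$, and subtract $\xi(\wh\bH_{i,:})^\top$ from $\bv$. The final $\bc$ is $\bL^\top\bv$. Each row of $\wh\bH$ has at most $q+1$ nonzero entries.
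\end{proof}

\subsection{Row sampling}
The ridge leverage scores of $\bZ\in\RR^{p\times q}$ are $\tau_i(\bZ)=\bZ_{i,:}(\bI+\bZ^\top\bZ)^{-1}(\bZ_{i,:})^\top\le\|\bZ_{i,:}\|^2$. The next lemma is standard; see, for example, \cite{CMM}.

\begin{lemma}\label{lemsample}
Let $\pi_i\ge\tau_i(\bZ)$, $\Pi=\sum_i\pi_i\ge1$, and $\epsilon,\delta\in(0,1)$. Let $\bS$ have $r=\lceil3\Pi\epsilon^{-2}\log(2q/\delta)\rceil$ independent rows, each equal to $\sqrt{\Pi/(r\pi_i)}\,\bI_{i,:}$ with probability $\pi_i/\Pi$. Then, with probability at least $1-\delta$,
$$\bI+\bZ^\top\bS^\top\bS\bZ\approx_\epsilon\bI+\bZ^\top\bZ .$$
Moreover, $\|\bS\bY\|_\rmf^2\le\Pi$ for every $\bY$ such that $\|\bY_{i,:}\|^2\le\pi_i$ for all $i$.
\end{lemma}
\begin{proof}
Put $\bU=\bZ(\bI+\bZ^\top\bZ)^{-1/2}$. The matrix $\bU^\top\bS^\top\bS\bU$ is the average of $r$ independent positive semidefinite matrices of norm at most $\Pi$ and mean $\bU^\top\bU\preceq\bI$. By the matrix Bernstein inequality \cite{Tropp}, it differs from its mean by more than $\epsilon$ in norm with probability at most $2q\exp(-r\epsilon^2/(2\Pi(1+\epsilon/3)))\le\delta$. Finally, each row of $\bS\bY$ has squared norm at most $\Pi/r$.
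\end{proof}

\section{The proposed algorithms}
The algorithms are applied after dividing $\bA$, $\bB$, $\bb$, and $f$ by $\|\bA\|_\rmf$, $\|\bB\|_\rmf$, $\|\bA\|_\rmf\|\bB\|_\rmf$, and $\gamma$, respectively. This replaces $\nu$ by $\gamma\nu/\|\bB\|_\rmf^2$ and leaves $\bx_\star$, $\kappa_A$, and $\kappa_f$ unchanged. In all constructions and proofs of this section we therefore assume
$$\|\bA\|_\rmf=\|\bB\|_\rmf=\gamma=1 .$$

\subsection{The multilevel cycle}
Let $F(\bx)=\psi(\bx)+\frac12\|\bx\|_{\bM_0}^2$ with $\psi:\RR^n\to\RR$ convex, and suppose that
\begin{equation}\label{chain}
\zero\prec\bM_0\preceq\bM_1\preceq\dots\preceq\bM_J,\qquad \bM_j\preceq\omega_j^2\bM_0\quad(1\le j\le J).
\end{equation}
Put $\bE_j=\bM_j-\bM_{j-1}$, $\omega=\sum_j\omega_j$, and $p_j=\omega_j/\omega$. For $\by=(\by_1,\dots,\by_J)\in(\RR^n)^J$ define
$$\Phi(\by)=\min_\bx\Big\{F(\bx)+\frac12\sum_{j=1}^J\|\bx-\by_j\|_{\bE_j}^2\Big\}.$$
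The quadratic terms telescope, so the minimum is attained at
$$X(\by)=\argmin_\bx\Big\{\psi(\bx)+\frac12\|\bx\|_{\bM_J}^2-\Big\la\sum_j\bE_j\by_j,\bx\Big\ra\Big\}.$$
Algorithm 1 is accelerated coordinate descent with nonuniform sampling \cite{AQRY,NS}, applied to $\Phi$ with one block for each level.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 1:} One multilevel cycle for $\min_\bx F(\bx)$\\ \midrule
\quad {\bf Input}: $\bx^{(0)}\in\RR^n$ and matrices satisfying (\ref{chain}).\\
\quad {\bf Initialize}: $\bu=\bv=(\bx^{(0)},\dots,\bx^{(0)})$ and $T=\lceil\sqrt{8J}\,\omega\rceil$.\\
\quad {\bf for} $t=1,\dots,T$ {\bf do}\\
\quad\qquad Set $\by=\frac{t-1}{t+1}\bu+\frac2{t+1}\bv$ and $\bx=X(\by)$\\
\quad\qquad Pick $j\in\{1,\dots,J\}$ with probability $p_j$\\
\quad\qquad Set $\bu=\by$, then $\bu_j=\bx$ and $\bv_j=\bv_j-\frac t2p_j(\by_j-\bx)$\\
\quad {\bf end}\\
\quad {\bf Output}: $\bx^+=X(\bu)$.\\ \bottomrule
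\end{tabular*}
\end{center}

We keep the sums $\sum_j\bE_j\bu_j$ and $\sum_j\bE_j\bv_j$ up to date. An iteration then needs one product with the selected $\bE_j$, one minimization as in the definition of $X$, and $O(Jn)$ further operations. The expected number of products with $\bE_j$ in a cycle is $1+Tp_j=O(\sqrt J\,\omega_j)$.

\begin{lemma}\label{lemcycle}
Algorithm $1$ satisfies $\EE[F(\bx^+)]-\min F\le\frac12(F(\bx^{(0)})-\min F)$.
\end{lemma}
\begin{proof}
Let $\bar\bx$ minimize $F$, and assume $F(\bar\bx)=0$. Then $\Phi(\bar\bx,\dots,\bar\bx)=0$. Fix an iteration, and put $\bh_j=\by_j-\bx$ and $\bg_j=\bE_j\bh_j$. Optimality of $\bx$ means that $\sum_j\bg_j\in\partial F(\bx)$. For any $\by'$ and $\bx'=X(\by')$, convexity gives
$$F(\bx')\ge F(\bx)+\sum_j\la\bg_j,\bx'-\bx\ra,\qquad
\tfrac12\|\by_j'-\bx'\|_{\bE_j}^2\ge\tfrac12\|\bh_j\|_{\bE_j}^2+\la\bg_j,\by_j'-\bx'-\bh_j\ra .$$
Adding these inequalities, we get $\Phi(\by')\ge\Phi(\by)+\sum_j\la\bg_j,\by_j'-\by_j\ra$.

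Let $\alpha_t=t(t+1)/4$, so that $\alpha_t\by=\alpha_{t-1}\bu+\frac t2\bv$. Take $\by'=\bu$ with weight $\alpha_{t-1}$ and $\by'=(\bar\bx,\dots,\bar\bx)$ with weight $t/2$. This yields
\begin{equation}\label{c1}
\alpha_t\Phi(\by)\le\alpha_{t-1}\Phi(\bu)+\frac t2\sum_j\la\bg_j,\bv_j-\bar\bx\ra .
\end{equation}
Denote the updated vectors by $\bu^+$ and $\bv^+$, and expectation over the current index by $\EE_t$. Using $\bx$ as a trial point in the definition of $\Phi(\bu^+)$, we get
\begin{equation}\label{c2}
\EE_t[\Phi(\bu^+)]\le\Phi(\by)-\frac12\sum_jp_j\|\bh_j\|_{\bE_j}^2 .
\end{equation}
For $\Xi(\bv)=\sum_j\|\bv_j-\bar\bx\|_{\bE_j}^2/(2p_j^2)$, expanding the square gives
\begin{equation}\label{c3}
\EE_t[\Xi(\bv^+)]=\Xi(\bv)-\frac t2\sum_j\la\bg_j,\bv_j-\bar\bx\ra+\frac{t^2}8\sum_jp_j\|\bh_j\|_{\bE_j}^2 .
\end{equation}
Since $\alpha_t\ge t^2/4$, (\ref{c1})--(\ref{c3}) imply $\EE_t[\alpha_t\Phi(\bu^+)+\Xi(\bv^+)]\le\alpha_{t-1}\Phi(\bu)+\Xi(\bv)$. As $\alpha_0=0$ and $\bE_j\preceq\omega_j^2\bM_0$, the final $\bu$ satisfies
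$$\alpha_T\,\EE[\Phi(\bu)]\le\tfrac12J\omega^2\|\bx^{(0)}-\bar\bx\|_{\bM_0}^2\le J\omega^2F(\bx^{(0)}).$$
It remains to note that $\alpha_T\ge2J\omega^2$ and $F(\bx^+)\le\Phi(\bu)$.
\end{proof}

\subsection{A hierarchy for the product $\bA\bB$}
Chains of increasingly regularized approximations of an explicit matrix are used in \cite{DMY,DS}. For a product we also change the residual norm from level to level. For $k>0$ define
$$\bN_k=k^2\,\bC^\top(\bI+k\bA\bA^\top)^{-1}\bC=\bB^\top\varphi_k(\bA^\top\bA)\bB,\qquad \varphi_k(s)=\frac{k^2s}{1+ks}.$$
The formula for $\varphi_k$ shows that
\begin{equation}\label{Nk}
\bN_{k/2}\preceq\bN_k\preceq4\bN_{k/2},\qquad \|\bN_k\|\le\tr(\bN_k)\le k,\qquad
\bN_\ell\succeq\frac{\ell^2}{\kappa_A^2}\bB^\top\bA^\dag\bA\bB .
\end{equation}
The \emph{levels} are those numbers $\ell,\ell/2,\ell/4,\dots$ that are at least $1$. Let $J_0=\lfloor\log_2\ell\rfloor+2$ and $\eta=1/(2J_0+1)\le1/5$. For each level $k$ we will construct a map $\bR_k$ of cost $k$ such that
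\begin{equation}\label{Rk}
\bI+\bR_k^\top\bR_k\approx_\eta\bI+\bN_k .
\end{equation}
For $k<1$ we set $\bR_k=\zero$. We first show how these maps are used.

\begin{lemma}\label{lemcost}
Let $k$ be a level, and suppose that the maps in {\rm(\ref{Rk})} are available on all levels up to $k$. Let $\bM_0$ have cost $k$ and satisfy $\frac23(\bI+\bN_k)\preceq\bM_0\preceq\Gamma^2(\bI+\bN_k)$ for a given $\Gamma\ge1$. Then there is a chain {\rm(\ref{chain})}, with $\bM_J$ a multiple of $\bI$, for which a cycle takes $\tO(\Gamma k)$ work units in expectation. Here the minimization defining $X$ counts as one unit.
\end{lemma}
\begin{proof}
Put $k_j=k/2^{j-1}$, and let $J\le J_0$ be the first index with $k_J<1$. With $\rho=(1+\eta)/(1-\eta)=1+1/J_0$, define
$$\bM_j=\rho^j4^{j-1}\Gamma^2(\bI+\bR_{k_j}^\top\bR_{k_j}),\qquad \omega_j=2^{j+1}\Gamma\qquad(1\le j\le J).$$
Let $\overline\bM_j=4^{j-1}\Gamma^2(\bI+\bN_{k_j})$ for $j<J$, and $\overline\bM_J=4^{J-1}\Gamma^2\bI$. By (\ref{Nk}) and $k_{J-1}<2$, we have $\bM_0\preceq\overline\bM_1\preceq\dots\preceq\overline\bM_J$. Since $\bM_j\approx_\eta\rho^j\overline\bM_j$ and $\rho(1-\eta)=1+\eta$, the matrices $\bM_0,\dots,\bM_J$ increase as well. Moreover, $\rho^j\le e$, so
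$$\bM_j\preceq\tfrac65e\,4^{j-1}\Gamma^2(\bI+\bN_k)\preceq\omega_j^2\bM_0 .$$
The map $\bE_j$ has cost $2k_j$, and $\omega_jk_j=4\Gamma k$. Hence the expected work for the products on each level is $\tO(\Gamma k)$. Also $T=O(\sqrt J\,\Gamma k)$.
\end{proof}

Next we approximate $\bB$ from a few of its own rows and columns. This is a CUR-type approximation \cite{DMM} in which an RK map replaces the pseudoinverse of the core.

\begin{lemma}\label{lemcur}
Let $k$ be a level and $\epsilon=\eta/10$. In $\tO(\ell)$ work units one can construct a map $\wt\bB$ of cost $k$ such that $\|\wt\bB-\bB\|\le\epsilon/\sqrt k$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\bG=(4\sqrt k/\epsilon)\bB$ and $g=\|\bG\|_\rmf^2=\tO(k)$. We make three random choices, each with failure probability $\delta/3$.

First apply Lemma \ref{lemsample} to $\bG^\top$, with the squared row norms as weights and accuracy $1/2$. For the resulting $\bS_1$ and $\bY=\bG\bS_1^\top$, we have $\bI+\bY\bY^\top\succeq\frac12(\bI+\bG\bG^\top)$ and $\|\bY\|_\rmf^2\le g$. Second, apply the lemma in the same way to $[\bY\ \ {-\bG}]$ to get $\bS_2$. Then $\bH=\bS_2\bY$ satisfies $\|\bH\|_\rmf^2\le2g$. Third, take an RK map $\bL$ for $\bH$ with accuracy $(1+2g)^{-1/2}$.

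Let $\bw(\bx)$ be the first block of $\bL\bS_2\bG\bx$, and define
$$\wt\bB\bx=\frac{\epsilon}{4\sqrt k}\,\bY\bw(\bx).$$
This map uses $\tO(k)$ rows and columns of $\bB$ and $\tO(k)$ RK steps on their intersection, so it has cost $k$. The weights require $\tO(1)$ passes over $\bB$.

Fix $\bx$ and put
$$\phi(\bw)=\|\bx\|^2+\|\bw\|^2+\|\bY\bw-\bG\bx\|^2,\qquad
\wt\phi(\bw)=\|\bx\|^2+\|\bw\|^2+\|\bH\bw-\bS_2\bG\bx\|^2 .$$
By the choice of $\bS_2$, we have $\frac12\phi\le\wt\phi\le\frac32\phi$. By (\ref{ridge}) and the choice of $\bS_1$,
$$\min\phi=\|\bx\|^2+\bx^\top\bG^\top(\bI+\bY\bY^\top)^{-1}\bG\bx\le3\|\bx\|^2 .$$
Thus $\min\wt\phi\le\frac92\|\bx\|^2$, and $\|\wh\bH^\dag\bS_2\bG\bx\|^2\le\frac72\|\bx\|^2$ by (\ref{ridge}). If $\bar\bw$ minimizes $\wt\phi$, then (\ref{rkmap}) gives
$$\wt\phi(\bw(\bx))\le\min\wt\phi+(1+2g)\|\bw(\bx)-\bar\bw\|^2\le8\|\bx\|^2 .$$
Therefore $\|\bY\bw(\bx)-\bG\bx\|^2\le\phi(\bw(\bx))\le16\|\bx\|^2$, which is the claim.
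\end{proof}

The rows of $\bA$ must be sampled with weights that depend on both factors. We estimate these weights from coarse to fine levels with Gaussian test vectors, following ideas from \cite{SS,KLMMS}. The coarser levels supply the solver needed for the next one.

\begin{theorem}\label{setup}
With $\tO(\ell)$ expected work units and $\tO(d)$ memory, one can construct maps $\bR_k$ of cost $k$ that satisfy {\rm(\ref{Rk})} on all levels with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
We treat the levels in increasing order. On each level six random events are required, and each is given failure probability $\delta'=\delta/(6J_0)$. Fix a level $k$, and assume that the construction has succeeded on the smaller ones. Put
$$\bZ=[k\bC\ \ {-\sqrt k\bA}],\qquad \bV=k(\bI+k\bA\bA^\top)^{-1}\bC,\qquad \theta_i=\big(\bV(\bI+\bN_k)^{-1}\bV^\top\big)_{ii}.$$
The Woodbury identity gives
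$$\bZ(\bI+\bZ^\top\bZ)^{-1}\bZ^\top=\bI-(\bI+\bZ\bZ^\top)^{-1}=\bI-(\bI+k\bA\bA^\top)^{-1}+\bV(\bI+\bN_k)^{-1}\bV^\top .$$
Together with $\bV^\top\bV\preceq\bN_k$ and (\ref{Nk}), this implies
\begin{equation}\label{lev}
\tau_i(\bZ)\le k\|\bA_{i,:}\|^2+\theta_i,\qquad \sum_i\theta_i\le k,\qquad \|\bV\|\le\sqrt k .
\end{equation}

\emph{Step 1: test vectors.} Let $\bM=\bI+\bR_{k/2}^\top\bR_{k/2}$. By (\ref{Nk}) and (\ref{Rk}),
$$\tfrac16(\bI+\bN_k)\preceq\bM\preceq\tfrac43(\bI+\bN_k).$$
This also holds for $k<2$, where $\bM=\bI$. For independent standard Gaussian vectors $\bm\xi$ and $\bm\xi'$, the vector $\bg=\bm\xi+\bR_{k/2}^\top\bm\xi'$ has covariance $\bM$. Hence the $i$th entry of $\bh=\bV\bM^{-1}\bg$ is a centered Gaussian with variance in $[\frac34\theta_i,6\theta_i]$.

Take $s=\lceil32\log(2m/\delta')\rceil$ independent copies of $\bh$, and let $\zeta_i$ be the root mean square of their $i$th entries. The tail bound $\mathbb P(|\chi_s^2/s-1|\ge\frac12)\le2e^{-s/32}$ shows that, with probability at least $1-\delta'$,
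\begin{equation}\label{zeta}
\tfrac38\theta_i\le\zeta_i^2\le9\theta_i\quad\mbox{for all }i .
\end{equation}

\emph{Step 2: computing the test vectors.} Let $t=\lceil\log_2(9kmns/\delta')\rceil$. If $k<2$, put $\wt\bx=\bg$. Otherwise obtain $\wt\bx$ by running $t$ cycles from $\zero$ on $\frac12\|\bx\|_\bM^2-\la\bg,\bx\ra$, using Lemma \ref{lemcost} on level $k/2$ with $\Gamma=2$. Since $\bM\succeq\bI$ and $\EE\|\bg\|_{\bM^{-1}}^2=n$, Lemma \ref{lemcycle} gives
$$\EE\|\wt\bx-\bM^{-1}\bg\|^2\le2^{-t}n,\qquad \EE\|\wt\bx\|^2\le4n .$$
Draw independently one RK map for $\sqrt k\bA$ with accuracy $2^{-t/2}$, and condition on its success. Apply it to $k\bC\wt\bx$, and let $\wt\bh$ be the second block of the result. By (\ref{ridge}) and (\ref{rkmap}),
$$\|\wt\bh-\bV\wt\bx\|\le2^{-t/2}\|\wt\bx\|_{\bN_k}\le2^{-t/2}\sqrt k\,\|\wt\bx\| .$$
With (\ref{lev}) this yields $\EE\|\wt\bh-\bh\|^2\le9kn2^{-t}$. By Markov's inequality, all $s$ copies satisfy $\|\wt\bh-\bh\|\le m^{-1/2}$ with probability at least $1-\delta'$. The computed root mean squares then satisfy $|\wt\zeta_i-\zeta_i|\le m^{-1/2}$. The RK map takes $\tO((m+k)\ell)$ operations, so this step takes $\tO(\ell)$ expected work units.

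\emph{Step 3: the map $\bR_k$.} Set $\pi_i=k\|\bA_{i,:}\|^2+6(\wt\zeta_i^{\,2}+1/m)$. By (\ref{lev}) and (\ref{zeta}),
$$\pi_i\ge k\|\bA_{i,:}\|^2+3\zeta_i^2\ge\tau_i(\bZ),\qquad k\le\sum_i\pi_i\le k+6(18k+3)\le127k .$$
If the computed sum exceeds $127k$, we stop and declare failure. Let $\epsilon=\eta/10$. Apply Lemma \ref{lemsample} to $\bZ$ with these weights and accuracy $\epsilon$, and put $\bH=\sqrt k\,\bS\bA$. This matrix has $\tO(k)$ rows, and $\|\bH\|_\rmf^2\le127k$. Take an RK map $\bL$ for $\bH$ with accuracy $\epsilon$, take $\wt\bB$ from Lemma \ref{lemcur}, and define
$$\bR_k=\sqrt k\,\bL\bH\wt\bB .$$
Each of the three factors has cost $k$.

\emph{Step 4: proof of {\rm(\ref{Rk})}.} Let $\bR=\sqrt k\,\wh\bH^\dag\bH\bB$, and write $(\bx,\bw)$ for the stacked vector. By (\ref{ridge}),
\begin{align*}
\|\bx\|^2+\|\bx\|_{\bN_k}^2&=\min_\bw\left\{\|(\bx,\bw)\|^2+\|\bZ(\bx,\bw)\|^2\right\},\\
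\|\bx\|^2+\|\bR\bx\|^2&=\min_\bw\left\{\|(\bx,\bw)\|^2+\|\bS\bZ(\bx,\bw)\|^2\right\}.
\end{align*}
Hence $\bI+\bR^\top\bR\approx_\epsilon\bI+\bN_k$. Next, $\|\bL\bH\|\le1+\epsilon$ by (\ref{ridge}) and (\ref{rkmap}), so the error in $\wt\bB$ is not amplified:
\begin{align*}
\|\bR_k\bx-\bR\bx\|&\le\sqrt k\,\|\bL\bH(\wt\bB-\bB)\bx\|+\sqrt k\,\|(\bL-\wh\bH^\dag)\bH\bB\bx\|\\
&\le(1+\epsilon)\epsilon\|\bx\|+\epsilon\|\bR\bx\|\le3\epsilon\|(\bx,\bR\bx)\| .
\end{align*}
Thus $\bI+\bR_k^\top\bR_k$ lies between $(1-\epsilon)(1-3\epsilon)^2$ and $(1+\epsilon)(1+3\epsilon)^2$ times $\bI+\bN_k$. Both numbers are in $[1-\eta,1+\eta]$.

Only sampled indices, scaling factors, and $\tO(1)$ vectors have been stored.
\end{proof}

\subsection{The MLB algorithm for the case $\bb\in\ran(\bA\bB)$}
The outer loop is a Bregman iteration \cite{YOGD} with a weighted residual. We call the result the multilevel Bregman (MLB) algorithm. Its \emph{setup} consists of the maps of Theorem \ref{setup} and an RK map $\bL$ for $\sqrt\ell\bA$ with accuracy $1/2$, each with failure probability $\delta/2$. The setup does not depend on $f$ or $\bb$. Given a parameter $K\ge\ell$, put
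$$\bW=60K^2\bC^\top\bL^\top\bL,\qquad \bQ=\bW\bC,\qquad \Lambda=135K^2 .$$
Both maps have cost $\ell$. If the setup succeeds, then $\bL^\top\bL$ lies between $\frac14$ and $\frac94$ times $(\bI+\ell\bA\bA^\top)^{-1}$. With (\ref{Nk}) this gives
\begin{equation}\label{Q}
\frac{15K^2}{\kappa_A^2}\bB^\top\bA^\dag\bA\bB\preceq\frac{15K^2}{\ell^2}\bN_\ell\preceq\bQ\preceq\frac{135K^2}{\ell^2}\bN_\ell,\qquad \|\bQ\|\le\|\bW\|\le\Lambda .
\end{equation}

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 2:} The MLB algorithm for (\ref{mp}) with $\bb\in\ran(\bA\bB)$\\ \midrule
\quad {\bf Input}: $\bA$, $\bB$, $\bb$, $f$, $K$, $\delta$, and the number of iterations {\tt maxit}.\\
\quad {\bf Initialize}: run the setup, and set $\bz^{(0)}=\zero$ and $\bx^{(0)}=\nabla f^*(\zero)$.\\
\quad {\bf for} $t=1,\dots,$ {\tt maxit} {\bf do}\\
\quad\qquad Let $F(\bx)=f(\bx)-\la\bz^{(t-1)}+\bW\bb,\bx\ra+\frac12\|\bx\|_\bQ^2$\\
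\quad\qquad Compute $\wt\bx$ by $\lceil\log_2(16\Lambda^3)\rceil$ successive cycles for $F$, starting from $\bx^{(t-1)}$\\
\quad\qquad Set $\bz^{(t)}=\bz^{(t-1)}+\bW(\bb-\bC\wt\bx)$ and $\bx^{(t)}=\nabla f^*(\bz^{(t)})$\\
\quad {\bf end}\\
\quad {\bf Output}: the last iterate $\bx^{(t)}$.\\ \bottomrule
\end{tabular*}
\end{center}

In the cycles we take $\bM_0=\bI+\bQ$, the convex function $\psi=F-\frac12\|\cdot\|_{\bM_0}^2$, and the chain of Lemma \ref{lemcost} with $k=\ell$ and $\Gamma=12K/\ell$. The hypothesis of that lemma follows from (\ref{Q}). Since $\bM_J=\mu\bI$ with $\mu\ge1$, the minimization defining $X$ is one proximal step.

\begin{theorem}\label{main}
Let $\bA$ and $\bB$ have arbitrary ranks, and let $\bb\in\ran(\bA\bB)$. Assume that $f$ is $\gamma$-strongly convex, that {\rm(\ref{eb})} holds, and that $K\ge\kappa_A\kappa_f$. The setup takes $\tO(\ell)$ expected work units and succeeds with probability at least $1-\delta$. Given a successful setup, Algorithm $2$ satisfies
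$$\frac\gamma2\,\EE\|\bx^{(t)}-\bx_\star\|^2\le\EE\big[D_{f,\bz^{(t)}}(\bx^{(t)},\bx_\star)\big]\le4^{-t}\big(f(\bx_\star)-\min f\big).$$
Each iteration takes $\tO(K)$ expected work units, and the additional memory is $\tO(m+\ell+n)$.
\end{theorem}
\begin{proof}
The statements on work and memory follow from Theorem \ref{setup} and Lemmas \ref{lemrk} and \ref{lemcost}. All $\bz^{(t)}$ lie in $\ran(\bC^\top)$. For later use we analyze one iteration in which $\bb$ is replaced by an arbitrary vector $\bb'$. Let it start from $\bz\in\ran(\bC^\top)$ and $\bx=\nabla f^*(\bz)$ and produce $\bz^+$. With $\Delta$ as in Lemma \ref{lemdelta}, we claim that
\begin{equation}\label{step}
\big(\EE[\Delta(\bz^+)^2]\big)^{1/2}\le\tfrac12\big(\Delta(\bz)+\Lambda\|\bb'-\bC\bx_\star\|\big).
\end{equation}

Put $\be=\bW(\bb'-\bC\bx_\star)\in\ran(\bC^\top)$ and $\beta=\Delta(\bz)+\|\be\|$. After adding a constant,
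$$F(\bw)=f(\bw)-\la\bz+\be,\bw\ra+\tfrac12\|\bw-\bx_\star\|_\bQ^2 .$$
Let $\wh\bx$ be the exact minimizer of $F$. Then
$$\wh\bz:=\bz+\be-\bQ(\wh\bx-\bx_\star)\in\partial f(\wh\bx)\cap\ran(\bC^\top),\qquad \bz^+-\wh\bz=\bQ(\wh\bx-\wt\bx).$$
The function $\Psi$ is convex, and $\nabla\Psi(\wh\bz)=\wh\bx-\bx_\star$. Using (\ref{Q}), $K^2/\kappa_A^2\ge1/\nu$, and (\ref{eb}), we obtain
$$\Psi(\bz+\be)\ge\Psi(\wh\bz)+\|\wh\bx-\bx_\star\|_\bQ^2\ge16\Psi(\wh\bz).$$
Hence $\Delta(\wh\bz)\le\beta/4$ by Lemma \ref{lemdelta}.

We turn to the error of the inner solve. We have $\min F\ge-f^*(\bz+\be)$ and
$$F(\bx)=-f^*(\bz)-\la\be,\bx\ra+\tfrac12\|\bx-\bx_\star\|_\bQ^2 .$$
So (\ref{smooth}) and Lemma \ref{lemdelta} give $F(\bx)-\min F\le\frac12\|\be\|^2+\frac\Lambda2\Delta(\bz)^2\le\frac\Lambda2\beta^2$. By Lemma \ref{lemcycle},
\begin{equation}\label{inner}
\EE\|\bz^+-\wh\bz\|^2\le\Lambda\,\EE\|\wt\bx-\wh\bx\|_\bQ^2\le2\Lambda\big(\EE[F(\wt\bx)]-\min F\big)\le\frac{\beta^2}{16\Lambda}.
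\end{equation}
Since $\Delta(\bz^+)\le\Delta(\wh\bz)+\|\bz^+-\wh\bz\|$, Minkowski's inequality bounds the left side of (\ref{step}) by $\beta/2$. As $\|\bW\|\le\Lambda$, this proves (\ref{step}).

Now take $\bb'=\bb=\bC\bx_\star$. Then $\EE[\Psi(\bz^{(t)})]\le4^{-t}\Psi(\zero)$, and $\Psi(\zero)=f(\bx_\star)-\min f$. The theorem follows from (\ref{breg}).
\end{proof}

\begin{remark}\label{remnoeb}
Without any error bound, the algorithm still has an accelerated sublinear rate. Since $f$ is finite, there is $\bu_\star\in\ran(\bA^\top)$ with $\bz_\star=\bB^\top\bu_\star\in\partial f(\bx_\star)$. In the first iteration $\wh\bz=-\bQ(\wh\bx-\bx_\star)$. Convexity, $\Psi(\bz_\star)=0$, and (\ref{Q}) give
$$\Psi(\wh\bz)\le\la\wh\bx-\bx_\star,\wh\bz-\bz_\star\ra\le\max_{s\ge0}\Big\{\|\bu_\star\|s-\frac{15K^2}{\kappa_A^2}s^2\Big\}=\frac{\kappa_A^2\|\bu_\star\|^2}{60K^2}.$$
Estimate (\ref{inner}) does not use (\ref{eb}). Hence, for every strongly convex $f$ and every $K\ge\ell$, an expected $\tO(K)$ work units give, in the normalized problem,
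$$\big(\EE\|\bx^{(1)}-\bx_\star\|^2\big)^{1/2}\le\frac{\kappa_A\|\bu_\star\|+\Delta(\zero)}{5K}.$$
\end{remark}

\subsection{The extended MLB algorithm for the case $\bb\notin\ran(\bA\bB)$}
As in extended Kaczmarz methods \cite{ZF,SLTW}, we remove the residual $\br_\star=\bb-\bC\bx_\star$ from $\bb$ during the iteration. It solves
\begin{equation}\label{aux}
\mbox{minimize } \tfrac12\|\br-\bb\|^2\quad\mbox{s.t.}\quad\bB^\top\bA^\top\br=\zero .
\end{equation}
This is a consistent factorized problem, so Algorithm 2 applies to it. The quantities corresponding to (\ref{kappa}) are
$$\kappa_B=\left(\ell+\frac{\|\bB\|_\rmf^2}{\smin^2(\bB)}\right)^{1/2},\qquad
\kappa_{\rm ls}=\left(\ell+\frac{\|\bA\|_\rmf^2}{\smin^2(\bA\bB\bB^\dag)}\right)^{1/2}.$$
If either factor has rank $\ell$, then $\kappa_{\rm ls}\le\kappa_A$.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 3:} The extended MLB algorithm for (\ref{mp})\\ \midrule
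\quad {\bf Input}: $\bA$, $\bB$, $\bb$, $f$, $K$, $\delta$, and the number of iterations {\tt maxit}.\\
\quad {\bf Initialize}: run the setups for $(\bA,\bB)$ and $(\bB^\top,\bA^\top)$, each with $\delta/2$ in place of $\delta$,\\
\quad\qquad and set $\br^{(0)}=\bb$, $\bz^{(0)}=\zero$, and $\bx^{(0)}=\nabla f^*(\zero)$.\\
\quad {\bf for} $t=1,\dots,$ {\tt maxit} {\bf do}\\
\quad\qquad Compute $\br^{(t)}$ by one further MLB iteration for (\ref{aux})\\
\quad\qquad Compute $\bz^{(t)},\bx^{(t)}$ by one further MLB iteration for (\ref{mp}), with $\bb-\br^{(t)}$ in place of $\bb$\\
\quad {\bf end}\\
\quad {\bf Output}: the last iterate $\bx^{(t)}$.\\ \bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{main2}
Let $\bA$ and $\bB$ have arbitrary ranks, and let $\bb\in\RR^m$ be arbitrary. Assume that $f$ is $\gamma$-strongly convex, that {\rm(\ref{eb})} holds, and that $K\ge\max\{\kappa_A\kappa_f,\kappa_B\kappa_{\rm ls}\}$. Both setups succeed with probability at least $1-\delta$. In that case Algorithm $3$ satisfies
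$$\big(\EE\|\bx^{(t)}-\bx_\star\|^2\big)^{1/2}\le2^{-t}\left(\sqrt{\tfrac2\gamma\big(f(\bx_\star)-\min f\big)}+68\,tK^2\|\bx_\star\|\right).$$
The bounds on work and memory are those of Theorem {\rm\ref{main}}.
\end{theorem}
\begin{proof}
We first verify the error bound for (\ref{aux}). If the gradient $\br-\bb$ lies in $\ran(\bC)$, then $\br-\br_\star\in\ran(\bC)=\ran(\bA\bB\bB^\dag)$. Hence
$$\|(\bB^\top)^\dag\bB^\top\bA^\top(\br-\br_\star)\|=\|(\bA\bB\bB^\dag)^\top(\br-\br_\star)\|\ge\smin(\bA\bB\bB^\dag)\|\br-\br_\star\| .$$
The Bregman distance for (\ref{aux}) is $\frac12\|\br-\br_\star\|^2$, so the error bound holds with constant $\smin^2(\bA\bB\bB^\dag)$. Theorem \ref{main} gives
$$\EE\|\br^{(t)}-\br_\star\|^2\le4^{-t}\|\bC\bx_\star\|^2\le4^{-t}\|\bx_\star\|^2 .$$
The proof of (\ref{step}) did not use consistency. Apply it conditionally on $\bz^{(t-1)}$ and $\br^{(t)}$, with $\bb'=\bb-\br^{(t)}$, so that $\bb'-\bC\bx_\star=\br_\star-\br^{(t)}$. For $\Delta_t=(\EE[\Delta(\bz^{(t)})^2])^{1/2}$, Minkowski's inequality yields
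$$2^t\Delta_t\le2^{t-1}\Delta_{t-1}+\tfrac\Lambda2\|\bx_\star\| .$$
Summing over $t$ and using Lemma \ref{lemdelta} and $\Lambda/2\le68K^2$ gives the result.
\end{proof}

\begin{remark}
Let $\rank(\bA)=\rank(\bB)=\ell$, and drop the normalization. Let $\bu$ be a unit left singular vector for $\smin(\bB)$, and let $\bx$ minimize $f$ subject to $\bB\bx=\bB\bx_\star+\bu$. Then $\|\bx-\bx_\star\|\ge1/\smin(\bB)$, so (\ref{breg}) and (\ref{eb}) give $\gamma\nu\le2\smin^2(\bB)$. Consequently
$$\kappa_{\rm ls}^2=\kappa_A^2\le\frac{2\|\bA\|_\rmf^2}{\smin^2(\bA)},\qquad \frac{\kappa_B^2}2\le\kappa_f^2\le\frac{3\|\bB\|_\rmf^2}{\gamma\nu}.$$
Thus $K$ can be taken to be a constant times the geometric mean of the two terms in (\ref{durate}). In this special case one could also accelerate the two subproblems separately. The point of Theorems \ref{main} and \ref{main2} is that they hold when the problem does not split.
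\end{remark}

\begin{remark}
The constant $\nu$ need not be known. Let $K_\star$ be the smallest parameter allowed in the relevant theorem. For an integer $s$ and each $i=0,\dots,s$, run $2^{s-i}$ iterations with $K=2^i\ell$. Return the output with the smallest $\|\bC^\top(\bC\bx-\bb)\|$. Every output has a subgradient in $\ran(\bC^\top)$. By (\ref{breg}) and (\ref{eb}), its residual is therefore bounded above and below by fixed multiples of $\|\bx-\bx_\star\|$. So the selected error exceeds the smallest one by at most a factor depending only on the problem. The expected work is $\tO(2^s\ell)$ units, with powers of $s$ hidden as well. If $2^s\ell\ge K_\star$, one run has an admissible $K\le2K_\star$ and makes at least $2^s\ell/(2K_\star)$ iterations.
\end{remark}

\section{Examples}
The following examples are analytical.

\subsection{Example 1}
Let $\bA=[1\ \ 1]$, $\bB={\rm diag}(1,2)$, $\bb=5$, and $f=\frac12\|\cdot\|^2$. Then $\bx_\star=(1,2)$. The RK-RRK algorithm finds $\by=(5/2,5/2)$ and converges to $(5/2,5/4)$. Hence the rank assumption in \cite{Du} cannot be removed by a better analysis of the same algorithm.

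\subsection{Example 2}
Let $n=2\ell=4m$, $\sigma_i(\bA)=\sqrt{m/i}$, and $\sigma_i(\bB)=\sqrt{\ell/i}$. Let the right singular vectors of $\bA$ be the first $m$ left singular vectors of $\bB$, and let the left singular vectors of $\bA$ form a normalized Hadamard matrix. Then $\sigma_i(\bC)=\sqrt{m\ell}/i$, and the rows of $\bC$ have equal norms. Take $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_1$, and let $\nu\le1$ satisfy (\ref{eb}).

Here $\kappa_A\kappa_f=O(\ell\log\ell/\sqrt\nu)$. Since $\smin(\bA)=1$, the error bound also holds for $\bC$ with the same $\nu$. The table lists the resulting bounds on the arithmetic operations per halving of the error, with restarts and up to logarithms.

\begin{center}
\begin{tabular}{ll}
\toprule
Method & Operations\\ \midrule
accelerated linearized Bregman, products with $\bA$ and $\bB$ & $\ell^2\|\bC\|/\sqrt\nu\asymp\ell^{3}/\sqrt\nu$\\
the same, with $\bA^\dag$ applied free of charge & $\ell^2\|\bA^\dag\bC\|/\sqrt\nu\asymp\ell^{2.5}/\sqrt\nu$\\
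accelerated Bregman--Kaczmarz, $\bC$ given free of charge & $n\sum_i\|\bC_{i,:}\|/\sqrt\nu\asymp\ell^{2.5}/\sqrt\nu$\\
MLB, including the setup & $\ell^{2}/\sqrt\nu$\\ \bottomrule
\end{tabular}
\end{center}

The accelerated Bregman--Kaczmarz method would match the last line if $\bA^\dag\bA\bB$ were formed first. That requires matrix multiplication and memory of order $\ell^2$.

\subsection{Example 3}
Every square linear system can be written as a factorized problem whose conditioning is divided between the factors at will. Let $\bD\in\RR^{p\times p}$ be invertible, with $\|\bD\|=1$ and condition number $\kappa$. Choose $s,t\ge1$ with $st=2\kappa$, and let
$$\bA=[\bD\ \ s^{-1}\bI],\qquad \bB={\rm diag}(\bI,t^{-1}\bI),\qquad f=\tfrac12\|\cdot\|^2 .$$
Then $\ell=2p$, $\smin(\bA)\ge1/s$, and (\ref{eb}) holds with $\nu=2/t^2$. So $\kappa_A\le s\sqrt{2\ell}$ and $\kappa_f\le t\sqrt{2\ell}$. The first block of $\bx_\star$ is
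$$\bx_1=\bD^\top\big(\bD\bD^\top+(2\kappa)^{-2}\bI\big)^{-1}\bb .$$
We have $\|\bb-\bD\bx_1\|\le\|\bb\|/5$ and $\|\bx_\star\|\le\kappa\|\bb\|$. Thus an approximation of $\bx_\star$ with relative error $1/(4\kappa)$ halves the residual of $\bD\bx=\bb$.

Suppose that (\ref{mp}) could always be solved in $\tO(\ell(\kappa_A/\sqrt\ell)^{a}(\kappa_f/\sqrt\ell)^{a'})$ work units per halving, with $c=\min\{a,a'\}<1$. Taking $s=1$ or $t=1$ and using iterative refinement, we could then solve every dense $p\times p$ system in $\tO(p^2\kappa^c)$ operations per halving. Likewise, an additive bound $\tO(\sqrt\ell(\kappa_A+\kappa_f))$ would give $\tO(p^2\sqrt\kappa)$ with $s=t$. We know of no such solver. Algorithms that access $\bD$ and $\bD^\top$ through matrix-vector products need $\Omega(\kappa\log(1/\epsilon))$ products to reach relative residual $\epsilon$ \cite{DEM}. This is evidence for the optimality of the exponents $a=a'=1$ in Theorem \ref{main}, but it is not an unconditional lower bound for row-action methods.

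\section{Concluding remarks}
Regularized factorized systems can be solved by row and column operations, in nearly linear memory, without rank assumptions on the factors. The work is governed by a product of two scaled condition numbers. Our results are complexity bounds in exact arithmetic. We have not optimized the constants or the logarithmic factors, and we make no claim about practical speed. It remains open whether the bound $\kappa_A\kappa_f$ is optimal for all row-action methods with small memory, and whether a single-loop algorithm attains it for general $f$.

\end{document}
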